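# Differentially Private Average Consensus against Coalitions of All Sizes: Order-Optimal Accuracy and an Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies differentially private average consensus among $n$ agents when the number of colluding agents is not fixed in advance. An agent that remains in a connected group of $h$ non-colluding agents must receive privacy level $\epsilon_h$, for all $h$ simultaneously. We consider scalar data ranging over $\mathbb R$, private links, a public estimate and computationally unbounded coalitions. For every nonincreasing sequence $(\epsilon_h)$, we determine the smallest mean-square error of any interactive algorithm up to a constant factor. The result holds on graphs with a spanning tree of bounded degree, both for pure privacy and for $(\epsilon_h,\delta)$-privacy with $\delta\le\min\{\epsilon_n,1\}/(100\log_2^2(2n))$. It is attained by one perturbation of the initial states followed by the standard consensus iteration. On graphs with a Hamiltonian path we also obtain the leading constant, whenever the cost of each single group size is negligible compared with the total. In particular, on such graphs the decay $\epsilon_h=\epsilon\sqrt{n/h}$ costs $(1+o(1))\log\log M$ times the error of the centralized Laplace mechanism, as $M=\min\{n,\epsilon^{-2}\}\to\infty$.

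## 1 Introduction

Average consensus lets a network compute the mean of its local data through exchanges between neighbors. When those data are sensitive, differential privacy limits what the exchanges reveal, at some cost in accuracy. If an eavesdropper reads every message, perturbing each initial state independently gives a mean-square error $n$ times that of a trusted center [2].

Encrypted links can remove this factor. Building on [3], Wang, Liu, Guo, Qiao and Wu [1] hide the initial states with zero-sum randomness and come arbitrarily close to the centralized error. Their Laplace algorithm relies on one secure agent, which adds all the noise that survives averaging. If that agent colludes, the coalition learns the exact sum of the remaining data.

The usual remedy is to divide the noise among the agents [4, 5]. Gaussian shares are combined with correlated masks in [6, 7, 8], and [9] approaches the optimal centralized cost under pure privacy with correlated noise. Divisible noise for large $\epsilon$ is developed in [11, 12]. In particular, Harrison and Manurangsi [12] match the order of the staircase mechanism [10]. For integer data they also compute how the privacy of a particular distribution deteriorates when shares are missing.

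On the side of impossibility, lower bounds for interactive summation go back to [13, 14]. They were extended in [15] by reducing disjoint trusted groups to the local model. These arguments use one family of disjoint groups at a time. The optimality results of [8] concern one-round Gaussian schemes with a prescribed collusion threshold.

A designer rarely knows how many agents will collude or how many link keys will be exposed. It is therefore natural to ask for a whole *privacy profile*, which specifies a level $\epsilon_h$ for each size $h$ of the surviving honest group. Protecting the sizes separately adds up their costs, whereas the arguments above only force the largest single cost. These two quantities can differ by a factor of order $\log n$. To our knowledge, the optimal cost of a profile has not been determined in the literature.

This paper determines that cost for scalar real data and computationally unbounded coalitions. Its contributions are as follows.

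- We construct a one-shot perturbation that delivers any nonincreasing profile with pure privacy, on every connected graph (Theorems 1 and 2).
- We prove a converse for all interactive algorithms, including nonlinear ones with infinitely many rounds. It holds on graphs with a bounded-degree spanning tree and allows a small $\delta>0$ (Theorem 3).
- The two bounds match up to a constant factor for every profile. On graphs with a Hamiltonian path, their ratio tends to one whenever no single size dominates the cost (Theorem 4).

The converse follows the Fisher information through a hierarchy of groups. The score of a group is a conditional expectation of an almost Gaussian sum of the scores of its subgroups. Privacy forbids that score from having Gaussian tails, so some information is lost at every level. The projection step is the one behind Stam's inequality [16, 17], and the loss is measured with Huber's function [18]. The new element is their iteration over nested coalitions.

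Section 2 formulates the problem. Sections 3 and 4 present the noise mechanism and the consensus algorithm, and Section 5 gives the converse and the resulting trade-off. Section 6 works out examples and Section 7 concludes. Proofs are in the appendices.

**Notation.** Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$. The vectors $\mathbf e_i$ and $\mathbf 1$ are the $i$-th basis vector and the all-ones vector. The law $\mathcal L(0,s)$ has density $e^{-|x|/s}/(2s)$ and variance $2s^2$. We write $g$ for a standard Gaussian variable and $\bar\Phi(x)=\mathbb P(g>x)$. The relation $f\asymp f'$ means that the ratio is bounded above and below by positive constants, which may depend only on the degree bound $\Delta$ introduced below.

## 2 Problem Statement

### 2.1 Preliminaries

Consider a graph $\mathrm G=(\mathrm V,\mathrm E)$ with $n\ge2$ agents. Agent $i$ holds $d_i\in\mathbb R$, and the goal is to estimate $d^*=\sum_i d_i/n$.

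**Assumption 1.** The graph is undirected and connected. Its weights $w_{ij}=w_{ji}$ are positive on edges, zero elsewhere, and satisfy $\sum_jw_{ij}<1$.

Under this assumption, the iteration
$$x_i(t+1)=x_i(t)+\sum_jw_{ij}\big(x_j(t)-x_i(t)\big)\tag{1}$$
converges to the mean of the initial states at rate $\mathcal O(\beta^t)$, for some $\beta<1$ [19].

We compare against the following class of *interactive algorithms*. Agents have independent private randomness and may also use public randomness. They send a finite or countable sequence of messages, each either publicly or over a private link of $\mathrm G$. The order of the message slots is fixed, and a slot may be left empty. Each message takes values in a standard Borel space and is a measurable function of what its sender knows. The estimate $\hat x$ is a function of the public messages and the public randomness, for example the limit of (1).

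For $S\subseteq\mathrm V$, let $\mathscr M_S(\mathbf d)$ consist of:

- all public messages and public randomness;
- the data and randomness of all agents outside $S$;
- the messages on every link with an endpoint outside $S$.

If deleting a coalition leaves $S$ as a connected component, then everything that coalition and an eavesdropper observe is contained in $\mathscr M_S$.

**Definition.** A *profile* is a sequence $\infty\ge\epsilon_1\ge\dots\ge\epsilon_n>0$. An algorithm *preserves the profile with parameter $\delta$* under $\mu$-adjacency if
$$\mathbb P\big(\mathscr M_S(\mathbf d)\in\mathcal M\big)\le e^{\epsilon_{|S|}}\,\mathbb P\big(\mathscr M_S(\mathbf d+t\mathbf e_i)\in\mathcal M\big)+\delta\tag{2}$$
for every connected $S$, every $i\in S$, every $|t|\le\mu$, every $\mathbf d$ and every measurable $\mathcal M$. The value $\epsilon_h=\infty$ imposes no condition.

The level $\epsilon_n$ is the guarantee against the external eavesdropper of [1]. The level $\epsilon_1$ is the guarantee that remains when every link is exposed.

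**Remark 1.** The definition is information-theoretic: encryption serves only to make links private. General secure computation can emulate a trusted center against computationally bounded coalitions [4, 13]. Such guarantees are outside our converse.

### 2.2 Problem Definition

By rescaling, we take $\mu=1$. The normalized error of an algorithm is
$$V=n^2\sup_{\mathbf d\in\mathbb R^n}\mathbb E|\hat x-d^*|^2 .$$
For general $\mu$, the mean-square error is $\mu^2V/n^2$. The centralized Laplace mechanism has $V=2/\epsilon^2$. Let $V^*$ be the infimum of $V$ over all interactive algorithms satisfying (2).

The lower bounds use one further assumption.

**Assumption 2.** The graph has a spanning tree of maximum degree at most $\Delta$, where $\Delta\ge2$, and
$$0\le\delta\le\frac{\min\{\epsilon_n,1\}}{100\log_2^2(2n)} .$$

One can take $\Delta=2$ exactly when $\mathrm G$ has a Hamiltonian path, as do cycles, rectangular grids and complete graphs. Some condition on the graph is necessary. On a star with $\epsilon_1=\infty$, for example, the hub can act as a trusted center.

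Put $\nu(x)=x^{-2}$ for $x\le1$ and $\nu(x)=e^{-2x/3}$ for $x>1$. This is the order of the optimal centralized noise variance [10]. The *cost of size $h$* is
$$c_h=\frac nh\,\nu(\epsilon_h).$$

**Proposition 1 (One size at a time).** *Under Assumptions 1 and 2, $V^*\ge c\,\max_hc_h/\Delta$ for a universal constant $c>0$.*

This is the disjoint-group argument of [13, 14, 15], adapted to our setting and proved in Appendix C.

To combine different sizes, define for $0\le j\le\log_2n$
$$A_j=\max\{c_h:\ 2^j\le h<2^{j+1},\ h\le n,\ \epsilon_h\le1\},$$
where an empty maximum is zero. Arrange these numbers as $a_1\ge a_2\ge\cdots$, and set
$$\Lambda=\max_{k\ge1}\,2a_k\log(k+1),\qquad b=\max\{c_h:\epsilon_h>1\}.\tag{3}$$
Then $\max_hc_h=\max\{a_1,b\}$ and $a_1\le\Lambda$.

**Problem Statement.** Proposition 1 forces an error of order $a_1+b$. Adding separate noise for each dyadic range of sizes instead costs an amount of order $\sum_ka_k$, from the levels $\epsilon_h\le 1$ alone. We seek the true value of $V^*$, and will show that its order is $\Lambda+b$.

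## 3 Multi-scale Noise Mechanism

Gaussian noise serves all group sizes at once, but its tails are too light for pure privacy. We repair the tails with Laplace jumps, using one class of jumps for each dyadic range. A class with rank $k$ needs only a small rate when $k$ is large.

Fix a design parameter $\tau\in(0,1/20]$. For each $j$ with $A_j>0$, let $k$ be the rank of $A_j$ in the list $(a_k)$, with ties broken arbitrarily. Put $t_j=2^j/n$, and define a jump class with scale and rate
$$s_j=\frac{\sqrt{2A_jt_j}}{\tau},\qquad \omega_j=\frac{2\tau^{-3/2}(k+1)^{-1-\tau}}{t_j}.\tag{4}$$
Add one more class with scale $8$ and rate $30b$. Finally, set
$$v=\frac{1+\tau}{1-14\tau}\,\Lambda+b,\qquad \sigma_\eta=n\max\{8,\max_js_j\}.\tag{5}$$

> **Algorithm 1: Multi-scale noise mechanism**
>
> 1. For each edge, one endpoint draws $\eta_{ij}\sim\mathcal L(0,\sigma_\eta)$ and sends it over the private link. The endpoints set $\eta_{ji}=-\eta_{ij}$.
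> 2. Each agent draws a $\mathcal N(0,v/n)$ variable.
> 3. For each jump class, with scale $s$ and rate $\omega$, each agent draws a Poisson number of $\mathcal L(0,s)$ variables, the Poisson mean being $\omega/n$.
> 4. Agent $i$ lets $\gamma_i$ be the sum of its variables from Steps 2 and 3.
>
> All draws are independent. **Output:** $\gamma_i+\sum_j\eta_{ij}$ at agent $i$.

The masks in Step 1 are the standard pairwise ones [6, 20], and play the role of the shuffling mechanism in [1]. The use of a rare, widely spread component to obtain pure privacy is related to the purification of approximate privacy in [21].

The following lemma describes the part of the noise that protects a given group. It takes the finite size of the masks into account.

**Lemma 1.** *Let $S$ be connected with $|S|=h$, and let $\sigma,s,p>0$ with $ns\le\sigma_\eta$. Let $\Xi\in\mathbb R^S$ be the sum of three independent vectors:*

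- *the contribution of the masks on a spanning tree of $S$;*
- *$(G/h)\mathbf 1$, where $G\sim\mathcal N(0,\sigma^2)$;*
- *a Poisson number, of mean $p$, of $\mathcal L(0,s)$ jumps placed at uniformly chosen agents of $S$.*

*Then $\Xi$ has a density $q=q_0+q_+$, where both terms are positive and locally Lipschitz. At a point $\mathbf w$, with $u=|\mathbf 1^\top\mathbf w|/\sigma$, they satisfy*
$$|\partial_i\log q_0|\le\frac u\sigma+\frac1s,\qquad|\partial_i\log q_+|\le\frac2s\qquad(i\in S),\tag{6}$$
*wherever the derivatives exist, and*
$$\frac{q_0}{q_+}\le\frac{s}{p\sigma}\exp\Big(-\frac{u^2}2+\frac{2\sigma}{s}(u+1)\Big).\tag{7}$$

## 4 Average Consensus with a Prescribed Privacy Profile

### 4.1 Algorithm

> **Algorithm 2: Average consensus with multi-scale noise**
>
> 1. The agents run Algorithm 1.
> 2. Agent $i$ initializes $x_i(0)=d_i+\gamma_i+\sum_j\eta_{ij}$.
> 3. The agents run (1), exchanging their states publicly.

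No agent has a special role in generating the noise, and each private link is used once.

### 4.2 Privacy and Accuracy Analysis

**Theorem 1 (Differential Privacy).** *Under Assumption 1, Algorithm 2 preserves the prescribed profile with $\delta=0$.*

**Theorem 2 (Convergence).** *Under Assumption 1, every state converges at rate $\mathcal O(\beta^t)$ to $\hat x=d^*+\sum_i\gamma_i/n$. This estimate is unbiased, and*
$$V\le(1+50\tau)\Lambda+8\tau^{-9/2}a_1+3841\,b.\tag{8}$$

Both theorems are proved in Appendix B. We have not optimized the constants of the last two terms.

**Remark 2.** The privacy proof uses only the masks on one spanning tree of $S$. The guarantee therefore survives the exposure of all other link keys.

## 5 Limits of All Interactive Algorithms

Algorithm 2 is linear and uses independent noise shares. One might hope to improve on it through interaction, secret selection of the agents that add noise, or nonlinear secure computation over the private links. The next theorem limits all such improvements.

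**Theorem 3 (Converse).** *Under Assumptions 1 and 2,*
$$V^*\ge c(\Delta)\,(\Lambda+b),$$
*where $c(\Delta)>0$ depends only on $\Delta$. If $\Delta=2$, then for every $\tau\in(0,1/20]$,*
$$V^*\ge(1-5\tau)\Lambda-C(\tau)\,a_1,$$
*where $C(\tau)$ depends only on $\tau$.*

The proof is in Appendix D. It shows that a normalized Fisher information $y$ obeys, up to a controlled error,
$$y_{\text{group}}\le y_{\text{subgroups}}-\mathbb E\big(\sqrt{y_{\text{subgroups}}}\,|g|-1\big)_+^2 .$$
The decrement is $e^{-(1+o(1))/(2y)}$ for small $y$. After $k$ levels, $1/y$ has therefore grown to about $2\log k$, which is the factor in (3).

**Theorem 4 (Trade-off).** *Under Assumptions 1 and 2, every profile satisfies*
$$V^*\asymp\Lambda+b,$$
*and Algorithm 2 with $\tau=1/20$ attains this order. Moreover, consider any sequence of instances satisfying these assumptions with $\Delta=2$ and $(a_1+b)/\Lambda\to0$. Then*
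$$V^*/\Lambda\to1,$$
*and Algorithm 2 attains this limit when $\tau\to0$ sufficiently slowly.*

*Proof.* Combine Theorems 1–3 and use $a_1\le\Lambda$. For the limit, divide the bounds by $\Lambda$, pass to the limit with $\tau$ fixed, and then let $\tau\to0$. ∎

**Remark 3.** The upper bound has $\delta=0$, while the converse allows $\delta>0$. Thus approximate privacy within the range of Assumption 2 improves neither the order of the error nor, in the regime above, its leading constant.

## 6 Case Studies

We evaluate Theorem 4 for four profiles. Assumptions 1 and 2 are in force throughout.

**Square-root decay.** With Gaussian shares, $h$ honest agents retain a fraction $h/n$ of the noise variance. This suggests the profile $\epsilon_h=\epsilon\sqrt{n/h}$, with $\epsilon\le1$.

Let $M=\min\{n,\epsilon^{-2}\}$. There are $\log_2M+\mathcal O(1)$ nonzero values $A_j$, all equal to $\epsilon^{-2}$. Also $b\le\epsilon^{-2}\sup_{x>1}x^2e^{-2x/3}\le2\epsilon^{-2}$. For $\Delta=2$ we obtain
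$$V^*=(2+o(1))\,\frac{\log\log M}{\epsilon^2}\qquad(M\to\infty).$$
Each size alone costs only $\mathcal O(\epsilon^{-2})$, but no algorithm serves all sizes at that cost.

**Decay with an iterated logarithm.** Let $\epsilon\le1/n$, $\alpha\in[0,1]$ and $\ell(x)=\log(e+\log x)$. Take
$$\epsilon_h=\epsilon\sqrt{(n/h)\,\ell(n/h)^\alpha}.$$
Here $b=0$, and the nonzero $a_k$ satisfy $a_k\asymp\epsilon^{-2}\log^{-\alpha}(k+1)$. Hence
$$V^*\asymp\epsilon^{-2}\ell(n)^{1-\alpha}.$$
Within this family, the centralized order of accuracy is retained exactly when $\alpha=1$. This is the correction that appears in the law of the iterated logarithm.

**Logarithmic decay.** For $\epsilon_h=1+\theta\log(n/h)$ with $\theta>0$,
$$V^*\asymp\max\{1,\,n^{1-2\theta/3}\}.$$
Thus, starting from a constant privacy level, the guarantee can deteriorate as slowly as $\frac32\log(n/h)$ at a constant cost in accuracy. Any smaller fixed coefficient costs a power of $n$.

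**Failure of the encryption.** Let $\epsilon_n=\epsilon$, and let $\epsilon_h=\epsilon_0\ge\epsilon$ for $h<n$. This is the requirement of [1], together with a fallback that holds even if every key is exposed. Then
$$V^*\asymp\nu(\epsilon)+n\,\nu(\epsilon_0).$$
For $\epsilon=1$, the best fallback compatible with the centralized order of accuracy is $\epsilon_0=\frac32\log n+\mathcal O(1)$.

## 7 Conclusion

We determined the order of the optimal error for protecting scalar average consensus against unbounded coalitions of all sizes simultaneously, on graphs with a bounded-degree spanning tree and for small $\delta$. A one-shot perturbation attains that order. On graphs with a Hamiltonian path, it also attains the leading constant whenever no single size dominates the cost.

The paper does not determine the constant in the other regimes. Data confined to a small range, larger values of $\delta$, and graphs without a bounded-degree spanning tree also remain open.

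## Appendix A. Proof of Lemma 1

Use the linear coordinates $y=\mathbf 1^\top\mathbf w$ and $\mathbf z=\mathbf w-(y/h)\mathbf 1$, whose constant Jacobian plays no role. Put $\mathbf a_i=\mathbf e_i-\mathbf 1/h$. Adding $t\mathbf e_i$ to $\mathbf w$ sends $(\mathbf z,y)$ to $(\mathbf z+t\mathbf a_i,\,y+t)$.

The masks on the tree are in linear bijection with the zero-sum vectors, so their contribution has a positive density $f$ on that subspace. For $h=1$, take $f=1$.

Adding $t(\mathbf e_i-\mathbf e_k)$ changes at most $n-1$ masks, each by $|t|$. It therefore changes $\log f$ by at most $n|t|/\sigma_\eta\le|t|/s$. The same bound holds for $t\mathbf a_i$, since $\mathbf a_i$ is an average of the vectors $\mathbf e_i-\mathbf e_k$.

Let $Q$ be the number of jumps, with values $\zeta_l$ and locations $k_l$. Let $\varphi_\sigma$ be the density of $G$. The events $Q=0$ and $Q\ge1$ contribute
$$q_0=e^{-p}f(\mathbf z)\varphi_\sigma(y),$$
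$$q_+=\mathbb E\Big[\mathbf 1_{\{Q\ge1\}}\frac{e^{-|\zeta^*|/s}}{2s}\,f\Big(\mathbf z-\zeta^*\mathbf a_{k_1}-\sum_{l=2}^Q\zeta_l\mathbf a_{k_l}\Big)\Big],$$
where $\zeta^*=y-G-\sum_{l=2}^Q\zeta_l$.

The first bound in (6) is immediate. Adding $t\mathbf e_i$ changes $\zeta^*$ by $t$, and changes the argument of $f$ in $q_+$ by $t(\mathbf e_i-\mathbf e_{k_1})$. The integrand thus changes by a factor of at most $e^{2|t|/s}$, which gives the second bound.

Keeping only the event $Q=1$ and applying Jensen's inequality,
$$q_+\ge\frac{pe^{-p}}{2s}f(\mathbf z)\,\mathbb Ee^{-2|y-G|/s}\ge\frac{pe^{-p}}{2s}f(\mathbf z)\,e^{-2(|y|+\sigma)/s}.$$
Dividing $q_0$ by this expression and using $2/\sqrt{2\pi}<1$ proves (7). ∎

## Appendix B. Proofs of Theorems 1 and 2

Fix a connected set $S$ of size $h$ and an agent $i\in S$. Write $t=h/n$.

The sum of the Gaussian shares in $S$ has variance $vt$ and is independent of their zero-sum part. The jumps of a class with rate $\omega$ occur in $S$ a Poisson number of times, with mean $\omega t$, at uniform locations.

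Consequently, for any $\sigma^2\le vt$ and any jump class, the noise on $S$ can be represented as the vector $\Xi$ of Lemma 1 plus independent terms, with $p=\omega t$. All later states are functions of the initial states. Hence $\mathscr M_S$ is a randomized post-processing of $\mathbf d_S+\Xi$, and it suffices to prove
$$q(\mathbf w)\le e^{\epsilon_h}q(\mathbf w+x\mathbf e_i)\qquad(|x|\le1).\tag{9}$$

**Case $\epsilon_h\le1$.** Let $2^j\le h<2^{j+1}$, and let $k$ be the rank of $A_j$. Use jump class $j$, and set
$$r=\frac{2(1+\tau)\log(k+1)}{1-14\tau},\qquad\sigma^2=rA_jt,\qquad\epsilon_*=(A_jt)^{-1/2}.$$
By (3) and (5), $\sigma^2\le vt$ and $\epsilon_*\le\epsilon_h$. Since $t_j\le t<2t_j$,
$$\frac1s\le\tau\epsilon_*,\qquad\frac{\tau\sqrt r}{\sqrt2}\le\frac\sigma s\le\tau\sqrt r,\qquad p\ge2\tau^{-3/2}(k+1)^{-1-\tau}.$$
Thus (6) gives
$$\frac{|\partial_iq|}{\epsilon_*}\le\Big(\frac u{\sqrt r}+\tau\Big)q_0+2\tau q_+ .\tag{10}$$
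If $u\le(1-\tau)\sqrt r$, the right side is at most $q$.

Otherwise $u\ge1$, because $r\ge2\log2$. We then have $2\tau\sqrt r\,(u+1)\le5\tau u^2$, and also $u\le\tau^{-1/2}e^{\tau u^2}$. By (7),
$$\frac u{\sqrt r}\,\frac{q_0}{q_+}\le\frac{\sqrt2}{\tau^{3/2}p}\,e^{-(1-12\tau)u^2/2}\le\frac{\sqrt2}{\tau^{3/2}p}\,e^{-(1-14\tau)r/2}\le\frac1{\sqrt2}.$$
Since $1/\sqrt2\le1-2\tau$, the right side of (10) is again at most $q$. Therefore $|\partial_i\log q|\le\epsilon_*$, which implies (9).

**Case $1<\epsilon_h<\infty$.** Write $\epsilon=\epsilon_h$. Use the class with $s=8$, and take $\sigma=e^{-\epsilon/3}$. Since $bt\ge e^{-2\epsilon/3}$, we have $\sigma^2\le vt$ and $p\ge30e^{-2\epsilon/3}$.

The exponent in (7) is at most $9/32$, so $q_0\le0.36\,e^\epsilon q_+$. With (6),
$$q(\mathbf w)\le(1+0.36\,e^\epsilon)\,e^{1/4}\,q_+(\mathbf w+x\mathbf e_i)\le e^\epsilon q(\mathbf w+x\mathbf e_i),$$
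because $(e^{-1}+0.36)e^{1/4}<1$. This proves Theorem 1.

**Accuracy.** The masks cancel in the sum of the initial states, which gives the stated limit and convergence rate. The noise is centered, and its total variance is
$$V=v+\sum_j2\omega_js_j^2+3840\,b .$$
By (4),
$$\sum_j2\omega_js_j^2=8\tau^{-7/2}\sum_ka_k(k+1)^{-1-\tau}\le8\tau^{-9/2}a_1 .$$
Finally, $(1+\tau)/(1-14\tau)\le1+50\tau$ for $\tau\le1/20$. This proves Theorem 2. ∎

## Appendix C. Proof of Proposition 1

Fix an algorithm satisfying (2), with finite error $V$, and fix $\tau\in(0,1/20]$. Draw the data independently from $\mathcal L(0,L)$, where
$$1/L=\tau\min\{\epsilon_n,1\}/5 .$$

For a partition of $\mathrm V$ into connected blocks, its *transcript* $T$ consists of the public randomness, the public messages, and the messages between different blocks. For a block $B$, let $U_B$ collect the data and private randomness of its agents, and let $D_B=\sum_{i\in B}d_i$.

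**Lemma 2.** *Given $T$, the variables $U_B$ are independent, and*
$$V\ge\sum_B\mathbb E\operatorname{Var}(D_B\mid T).\tag{11}$$
*If $|B|\ge h$ and $|t|\le1$, then for every measurable $E$,*
$$\mathbb P\big((T,D_B+t)\in E\big)\le e^{\epsilon_h+1/L}\,\mathbb P\big((T,D_B)\in E\big)+\delta.\tag{12}$$

*Proof.* The $U_B$ are independent given the public randomness. Reveal the messages in $T$ in order. A message sent from $B$ is a function of $U_B$ and the earlier entries of $T$. Conditioning on it changes only the conditional law of $U_B$, so independence is preserved. Martingale convergence extends this to countably many messages. Since $\hat x$ is a function of $T$, (11) follows.

The transcript is a function of $\mathscr M_B$, and $\epsilon_{|B|}\le\epsilon_h$. Choose $i\in B$. For each $\mathbf d$, apply (2) to the section of $E$ at $D_B+t$, and integrate against the prior. The prior density changes by a factor of at most $e^{1/L}$ under $\mathbf d\mapsto\mathbf d+t\mathbf e_i$. This change of variables gives (12). ∎

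**Lemma 3.** *A tree with at least $h$ vertices and maximum degree at most $\Delta$ can be partitioned into subtrees with sizes in $[h,\Delta h]$. If $N\le h$ is a positive integer, a path with at least $Nh$ vertices can be partitioned into intervals with sizes in $[h,(1+2/N)h]$.*

*Proof.* Root the tree at a leaf. While at least $h$ vertices remain, remove a minimal rooted subtree with at least $h$ vertices. Its size is at most $1+(\Delta-1)(h-1)$. Merge any remainder with the last piece removed, to which it is adjacent.

For a path with $m$ vertices, use $\lfloor m/h\rfloor\ge N$ intervals whose sizes differ by at most one. Each has size between $h$ and $h+h/N+1$. ∎

To prove Proposition 1, fix $h$ with $\epsilon=\epsilon_h<\infty$. Lemma 3 gives a partition into at least $n/(\Delta h)$ connected blocks of size at least $h$. For one block, put
$$X=D_B-\mathbb E[D_B\mid T],\qquad\sigma^2=\mathbb EX^2,\qquad\epsilon'=\epsilon+1/L .$$
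By (11), it suffices to show $\sigma^2\ge c\,\nu(\epsilon)$.

For every measurable $I\subseteq\mathbb R$ and $|t|\le1$, (12) gives
$$\mathbb P(X\in I+t)\ge e^{-\epsilon'}\big(\mathbb P(X\in I)-\delta\big).\tag{13}$$
In particular $\sigma>0$. Take $I=(-2\sigma,2\sigma)$, which has probability at least $3/4$.

If $\epsilon\le1$, apply (13) for $m=\lfloor1/\epsilon\rfloor$ unit shifts. This yields
$$\mathbb P(X\in I+m)\ge\tfrac34e^{-1.01}-0.01>\tfrac14 .$$
Hence $I$ and $I+m$ intersect, and $\sigma\ge m/4\ge1/(8\epsilon)$.

If $\epsilon>1$, we may assume $\sigma<1/16$. There are then at least $1/(8\sigma)$ disjoint translates $I+t$ with $t\in[1/2,1]$. Each has probability at least $e^{-\epsilon'}/2$ and lies above $3/8$. Thus
$$\sigma^2\ge\Big(\frac38\Big)^2\frac{e^{-\epsilon'}}{16\sigma},$$
and so $\sigma^2\ge c\,e^{-2\epsilon/3}$. ∎

## Appendix D. Proof of Theorem 3

We keep the algorithm and the prior of Appendix C. We may assume $\Lambda>0$. Let $k$ attain the maximum in (3), and put $a=a_k$. Then
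$$\Lambda=2a\log(k+1),\qquad a_1\le a\log_2(k+1).$$
Set $N=k^3$. Let $K=1+2/N$ if $\Delta=2$, and $K=\Delta$ otherwise. We shall prove that
$$V\ge(1-\tau)^4\Lambda/K\qquad\text{whenever }k\ge k_0(\tau,\Delta).\tag{14}$$

This implies the theorem. For $k\ge k_0$, combine (14) with Proposition 1, noting that $(1-\tau)^4/(1+2/N)\ge1-5\tau$ for large $k$. For $k<k_0$, we have $\Lambda\le2a_1\log(k_0+1)$. The first assertion then follows from Proposition 1 with $\tau=1/20$, and the second follows by choosing $C(\tau)$ large enough.

Below, $k$ is taken sufficiently large in terms of $\tau$ and $\Delta$ only.

### Step 1: Nested partitions

There are $k$ dyadic ranges that each contain a size $h$ with $\epsilon_h\le1$ and $\epsilon_h^2\le n/(ah)$. Choose one such size from each range, order them, and keep every $(\lceil\log_2N\rceil+1)$-th one. This gives sizes
$$h_0<h_1<\dots<h_{J+1}\le n,\qquad h_{l+1}\ge Nh_l,\qquad J\ge\frac{k}{4\log_2k}.$$

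Apply Lemma 3 repeatedly, starting with the spanning tree and the size $h_J$. We obtain partitions $\mathcal P_J,\dots,\mathcal P_1$, each refining the preceding one. The blocks of $\mathcal P_l$ are connected and have sizes in $[h_l,Kh_l]$. Let $T_l$ be the transcript of $\mathcal P_l$. Then $T_{l+1}$ is a function of $T_l$.

Define
$$\bar a=\frac{(1-\tau)^2a}{K},\qquad\lambda_B=\sqrt{\frac n{\bar a|B|}} .$$
For $B\in\mathcal P_l$, we have $\epsilon_n\le\epsilon_{h_l}\le(1-\tau)\lambda_B$. Moreover, $\epsilon_{h_0}\le1$ implies $n/h_0\le a_1$, so
$$\lambda_B^2\le\frac{a_1}{\bar aN}\le\frac{K\log_2(k+1)}{(1-\tau)^2k^3}\le\tau^4 .$$
Together with the choice of $L$, this gives
$$\epsilon_{h_l}+\frac1L+\frac{\lambda_B^2}{2\tau}\le\lambda_B.\tag{15}$$

### Step 2: Scores

For the analysis only, introduce independent variables $\xi_i\sim\mathcal N(0,\tau\bar a/n)$, independent of the data and the algorithm. For $B\in\mathcal P_l$, put
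$$\sigma_B^2=\frac{\tau}{\lambda_B^2},\qquad g_B=\frac1{\sigma_B}\sum_{i\in B}\xi_i,\qquad Y_B=D_B+\sigma_Bg_B .$$
The variable $g_B$ is standard Gaussian. Define the normalized score
$$\phi_B=\tau^{-1/2}\,\mathbb E[g_B\mid T_l,Y_B].$$
By Jensen's inequality,
$$\mathbb E\phi_B^2\le\tau^{-1},\qquad\mathbb E|\phi_B|^3\le2\tau^{-3/2},\qquad\mathbb E\phi_B^4\le3\tau^{-2}.\tag{16}$$

By Lemma 2, the pairs $(g_B,Y_B)$ for $B\in\mathcal P_l$ are independent given $T_l$. The corresponding scores are therefore conditionally independent, with conditional mean zero.

For $B\in\mathcal P_{l+1}$, let $B'$ range over its sub-blocks in $\mathcal P_l$. Then $g_B=\sum_{B'}\sqrt{|B'|/|B|}\,g_{B'}$. Conditioning first on $T_l$ and all the $Y_{B'}$ gives
$$\phi_B=\mathbb E[S_B\mid T_{l+1},Y_B],\qquad S_B=\sum_{B'}\sqrt{\frac{|B'|}{|B|}}\;\phi_{B'}.\tag{17}$$

### Step 3: Privacy bounds the tails of the scores

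Fix $B\in\mathcal P_l$, and put $\epsilon'=\epsilon_{h_l}+1/L$. Let $p$ be the conditional density of $Y_B$ given $T_l$. It is a Gaussian mixture and hence positive.

Inequality (12) persists after adding independent noise. For $t=\pm1$, it yields
$$\mathbb E\int\big(p(x+t)-e^{\epsilon'}p(x)\big)_+\,dx\le\delta .$$
On the other hand, Jensen's inequality gives
$$\frac{p(Y_B+t)}{p(Y_B)}=\mathbb E\Big[\exp\Big(-\frac{tg_B}{\sigma_B}-\frac1{2\sigma_B^2}\Big)\,\Big|\,T_l,Y_B\Big]\ge\exp\Big(-t\lambda_B\phi_B-\frac{\lambda_B^2}{2\tau}\Big).$$
Use $(e^x-e^{\epsilon'})_+\ge(x-\epsilon')_+$ and (15), and add the two choices of $t$. We find
$$\mathbb E(|\phi_B|-1)_+\le\frac{2\delta}{\lambda_B}\le\frac{2\delta}{\epsilon_n}\le\frac1{k^2}.$$
The last step uses Assumption 2 and $k\le\log_2(2n)$.

For $X\ge0$, Hölder's inequality gives $\mathbb EX^2\le(\mathbb EX)^{2/3}(\mathbb EX^4)^{1/3}$. With (16), this shows
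$$\mathbb E(|\phi_B|-1)_+^2\le(3\tau^{-2})^{1/3}\,k^{-4/3}.\tag{18}$$

### Step 4: Information is lost at every level

Define Huber's function and its Gaussian average by
$$H(x)=x^2-(|x|-1)_+^2,\qquad m(w)=\mathbb EH(\sqrt w\,g).$$
The function $H$ is convex and continuously differentiable, with $0\le H''\le2$ almost everywhere. For each $x$, the map $w\mapsto H(\sqrt w\,x)$ is nondecreasing and concave. Hence so is $m$.

We need a simple form of the central limit theorem. Let $X_1,X_2,\dots$ be finitely many independent centered variables, with total variance $w$ and $\Gamma=\sum_r\mathbb E|X_r|^3$. For every $\kappa>0$,
$$\mathbb EH\Big(\sum_rX_r\Big)\le m(w)+\kappa^2+\Gamma/\kappa.\tag{19}$$
To see this, put $H_\kappa(x)=\mathbb EH(x+\kappa g)$. Then $H\le H_\kappa\le H+\kappa^2$ and $|H_\kappa'''|\le2/\kappa$. Following Lindeberg, replace the $X_r$ one at a time by Gaussians with the same variances. Their third absolute moments sum to at most $2\Gamma$. Taylor's theorem bounds the total change in $\mathbb EH_\kappa$ by $\frac16\cdot\frac2\kappa\cdot3\Gamma$, which proves (19).

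Let $y_l=\max_{B\in\mathcal P_l}\mathbb E\phi_B^2$. For $B\in\mathcal P_{l+1}$, apply (19) to $S_B$ conditionally on $T_l$, with $\kappa=k^{-1/2}$. The conditional quantities $w$ and $\Gamma$ are random, and satisfy
$$\mathbb Ew\le y_l,\qquad\mathbb E\Gamma\le2\tau^{-3/2}\sqrt{K/N},$$
by (16) and $|B'|/|B|\le K/N$.

By (17) and the convexity of $H$, we have $\mathbb EH(\phi_B)\le\mathbb EH(S_B)$. Using the concavity of $m$ and adding (18), we conclude that
$$y_{l+1}\le m(y_l)+\frac{C(\tau,\Delta)}k.\tag{20}$$

Now set
$$R=2(1-\tau)\log(k+1),\qquad\rho=\frac{\bar\Phi(\sqrt R+1)}{R}=k^{-(1-\tau)+o(1)}.$$
For $y\ge1/R$,
$$y-m(y)=\mathbb E(\sqrt y\,|g|-1)_+^2\ge\frac1R\,\mathbb P\big(|g|\ge\sqrt R+1\big)=2\rho .$$
For large $k$, the error term in (20) is at most $\rho$. Since $m$ is nondecreasing,
$$y_{l+1}\le\max\{y_l,1/R\}-\rho .$$
We have $y_1\le1/\tau$ by (16), and $J-1\ge1/(\tau\rho)$ for large $k$. Therefore
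$$y_J\le1/R.\tag{21}$$

### Step 5: From information to error

For $B\in\mathcal P_J$, let $Z_B=Y_B-\mathbb E[D_B\mid T_J]$. Since $g_B$ is independent of $(D_B,T_J)$,
$$\sigma_B=\mathbb E[Z_Bg_B]=\sqrt\tau\;\mathbb E[Z_B\phi_B].$$
The Cauchy–Schwarz inequality and (21) give
$$\mathbb EZ_B^2\ge\frac{R\sigma_B^2}{\tau}=\frac{R\,\bar a\,|B|}{n}.$$
Also $\mathbb EZ_B^2=\mathbb E\operatorname{Var}(D_B\mid T_J)+\sigma_B^2$. Summing over the blocks and applying (11), we obtain $V+\tau\bar a\ge R\bar a$. Since $R\ge1$,
$$V\ge(1-\tau)R\,\bar a=(1-\tau)^4\Lambda/K .$$
This is (14). ∎
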